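# Minimax optimal $L_q$-norm learning for ultrahigh-dimensional survival data under independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** $L_q$-norm learning screens covariates by the $L_q$ distance between stratified Kaplan–Meier curves. With $n^\kappa$ categories and signals of size $n^{-v}$, its published guarantee requires $\log p\ll n^{1-3\kappa-2v}$. For categorical covariates, a continuous survival time and $p\ge n^2$, we determine up to absolute constants the weakest signal that any procedure can screen. The result covers every $q\in[1,\infty]$ and every independent censoring distribution, and the unmodified statistic attains it. For balanced categories and a censoring survival function comparable to the $\gamma$th power of the survival function, the optimal exponent is $1-\kappa-v\max\{2,(1+\gamma)/(1+1/q)\}$. When $\gamma<1+2/q$ and $\log n\ll\log p\ll n^{1-\kappa}$, we also find the exact constant. We further treat continuous covariates without density conditions, calibrate the hybrid procedure by permutation, and show that, for such censoring and boundedly many balanced categories, one value of $q$ is best up to a logarithmic factor.

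*Key words and phrases:* Heavy censoring, Kaplan–Meier estimator, $L_q$-norm learning, minimax rate, variable screening.

## 1. Introduction

Genomic studies of survival record far more covariates than patients, and their analysis usually starts by discarding most covariates with a marginal statistic. A screening rule is sure (Fan and Lv, 2008) if it keeps all active covariates with probability tending to one. With a censored outcome, the weakest effect that can be kept depends on when it occurs, because few patients remain under observation at late times.

Comparing conditional distributions gives model-free rules. For complete data, examples are the fused and cumulative Kolmogorov filters (Mai and Zou, 2015; Kim and Shin, 2017). Censored outcomes were treated by Liu et al. (2018) and Hong et al. (2018). More recently, Chen et al. (2026) obtained the exponent $1-2v$ for a rank correlation, assuming that the probability of remaining under observation is bounded below.

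The closest work is that of Hong et al. (2020), who introduced $L_q$-norm learning. Their Theorem 1 bounds the probability of a false negative by $c_2p\exp(-c_1n^{1-3\kappa-2v}+\kappa\log n)$. This exponent involves neither $q$ nor the censoring. The theorem does not bound false positives, and no lower bound accompanies it.

The main obstacle to a sharp result is that the statistic integrates over the whole time axis with estimated weights. Asymptotic theory for the Kaplan–Meier estimator in the tail was developed by Gill (1983), Csörgő (1996), Chen and Lo (1997), and Giné and Guillou (1999). In particular, heavy censoring is known to slow uniform convergence. The exponential inequality of Bitouzé et al. (1999) would already replace $3\kappa$ by $\kappa$ for the stratum curves on a fixed interval. However, it weights the error by the censoring survival function, which loses too much in the tail.

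This paper gives a rate $R_q$, defined for every censoring distribution, that bounds the error of the statistic for all $q$ simultaneously. For categorical covariates and independent censoring, no procedure can screen below this rate. With balanced categories and light censoring, the exponent rises to $1-\kappa-2v$. With heavier censoring there is a phase transition whose location depends on $q$. Our conditions on censoring and class probabilities do not appear in the statement of Hong et al. (2020); Section 5 shows that their conclusion can fail without conditions of this kind.

## 2. The $L_q$-norm Criteria and the Screening Rate

We observe $n\ge3$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $X=(X_1,\dots,X_p)$. Throughout, $T\in(0,\infty)$ has a continuous distribution $F$. Write $S=1-F$ and $\Lambda=-\log S$. The active set $\mathcal M$ consists of the $j$ for which $P(T>t\mid X)$ depends on $X_j$ for some $t$.

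For a categorical $X_j$, let $S_{jk}(t)=P(T>t\mid X_j=k)$. Let $\hat S_{jk}$ be its Kaplan–Meier estimate, held constant after the last observation and equal to one for an empty class. Let $\hat F=1-\hat S$ be the pooled estimate. The criterion of Hong et al. (2020) and its estimate are
$$
\Psi_j^{(q)}=\max_{k,l}\|S_{jk}-S_{jl}\|_{L_q(F)},\qquad
\widehat\Psi_j^{(q)}=\max_{k,l}\|\hat S_{jk}-\hat S_{jl}\|_{L_q(\hat F)}.
$$
The selected set is $\widehat{\mathcal M}=\{j:\widehat\Psi_j^{(q)}>\lambda\}$.

Let $G$ be a nonnegative, nonincreasing function with $G(0)=1$. It will be the censoring survival function or a lower bound for it. For $b=0,1,\dots$ and $\eta>0$, put
$$
t_b=\inf\{t\ge0:S(t)\le2^{-b}\},\qquad h_b=2^{-b}G(t_b),
$$
$$
w_b=2^{-b(1+1/q)},\qquad \theta_b=\min\{1,(\eta/h_b)^{1/2}\},
$$
with $\theta_b=1$ if $h_b=0$. Denote sequence norms by $|\cdot|_r$, and let $1/r=\max(1/q-1/2,0)$. We define the *screening rate*
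$$
R_q(\eta)=|(w_b\theta_b)_b|_r=\max_{|z|_2\le1}|(w_b\theta_bz_b)_b|_q. \tag{2.1}
$$
The second equality is Hölder's inequality with its equality case. Directly from the definitions,
$$
h_{b+1}\le h_b/2,\qquad \min(1,\sqrt\eta)\le R_q(\eta)\le R_q(a\eta)\le\sqrt a\,R_q(\eta)\quad(a\ge1). \tag{2.2}
$$

Suppose that $G\asymp S^\gamma$ on $\{S>0\}$ for some $\gamma\ge0$. Then $w_b\theta_b\asymp\sqrt\eta\,2^{b(\gamma-1-2/q)/2}$ until $2^{-b(1+\gamma)}$ reaches $\eta$, and the terms decay geometrically afterwards. Hence, for fixed $q$ and $\eta\le1/2$,
$$
R_q(\eta)\asymp
\begin{cases}
\eta^{1/2}, & \gamma<1+2/q,\\
\eta^{1/2}\{\log(1/\eta)\}^{1/r}, & \gamma=1+2/q,\\
\eta^{(1+1/q)/(1+\gamma)}, & \gamma>1+2/q.
\end{cases} \tag{2.3}
$$
The upper bounds need only $G\ge c_0S^\gamma$.

## 3. Sure Screening Properties

We use the following conditions. All proofs are in the Supplementary Material.

**Condition 1.** *$T$ and $C$ are independent, both marginally and given each categorical $X_j$. Every category satisfies $P(X_j=k)\ge\pi>0$ and $P(C\ge t\mid X_j=k)\ge G(t)$ for all $t$.*

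**Condition 2.** *$C$ is independent of $(T,X)$, and $G(t)=P(C\ge t)$.*

Condition 1 is the usual requirement for the pooled and stratified Kaplan–Meier curves to estimate their targets. It allows $G$ to decay at any speed or to vanish. Condition 2 implies its censoring requirements.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a constant $A_\epsilon$, depending on $\epsilon$ alone, with the following property. Under Condition 1, for a categorical $X_j$ and any $x\ge\log n$, with probability at least $1-e^{-x}$,*
$$
|\widehat\Psi_j^{(q)}-\Psi_j^{(q)}|\le\epsilon\Psi_j^{(q)}+A_\epsilon R_q\Big(\frac{x}{n\pi}\Big)\quad\text{for all }q\in[1,\infty]. \tag{3.1}
$$

**Theorem 2.** *There is an absolute constant $A$ such that the following holds. Let all covariates be categorical and assume Condition 1. If $x\ge\log n$, $\lambda\ge AR_q\{x/(n\pi)\}$ and $\min_{j\in\mathcal M}\Psi_j^{(q)}\ge2\lambda$, then*
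$$
P(\mathcal M\subset\widehat{\mathcal M})\ge1-|\mathcal M|e^{-x},\qquad
P\big(\mathcal M\subset\widehat{\mathcal M}\subset\{j:\Psi_j^{(q)}>\lambda/2\}\big)\ge1-pe^{-x}.
$$

If the inactive covariates are marginally independent of $T$, the second event is exact recovery. The next result is a converse for each individual distribution of $(T,C)$, even when that distribution is known.

**Theorem 3.** *Fix $F$, a censoring distribution, $q\in[1,\infty]$, class probabilities $\pi=\pi_1\le\dots\le\pi_K$ with $K\ge2$, and $1\le d<p$. For every selection rule $\mathcal S$, there is a distribution satisfying Condition 2 with these marginals, with one active covariate $X_j$ and all other covariates independent noise, such that*
$$
\Psi_j^{(q)}\ge\frac1{32}R_q\Big(\frac{\log(p/d)}{n\pi}\Big),\qquad
P(j\in\mathcal S,\ |\mathcal S|\le d)\le(d/p)^{1/4}.
$$

If $d\le n$ and $p\ge n^2$, then $\log(np)\le3\log(p/d)$. Taking $x=\log(np)$ in Theorem 2 therefore identifies $R_q\{\log p/(n\pi)\}$ as the minimax signal level, up to absolute constants.

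**Corollary 1.** *Let all covariates be categorical. Assume Condition 1 with $\pi\ge c_0n^{-\kappa}$ and $G\ge c_0S^\gamma$ on $\{S>0\}$. Fix $q$ and $v\ge0$, take $\lambda=cn^{-v}$, and suppose that $\min_{j\in\mathcal M}\Psi_j^{(q)}\ge2\lambda$ and*
$$
\alpha^*=1-\kappa-v\max\Big\{2,\frac{1+\gamma}{1+1/q}\Big\}>0.
$$
*Let $a_n=(\log n)^{2/r}$ if $\gamma=1+2/q$, and $a_n=1$ otherwise. Then, for some $c_1>0$ and all large $n$,*
$$
P\big(\mathcal M\subset\widehat{\mathcal M}\subset\{j:\Psi_j^{(q)}>\lambda/2\}\big)\ge1-p\exp(-c_1n^{\alpha^*}/a_n).
$$
*Conversely, assume Condition 2 with $G\asymp S^\gamma$, $\pi\asymp n^{-\kappa}$ and $v>0$. There is a constant $c_2$ such that, if $\log p\ge c_2n^{\alpha^*}/a_n$, no rule selecting at most $n$ covariates is sure over all distributions with this minimal signal.*

For $\gamma<1+2/q$, the admissible $\log p$ is thus larger than in Hong et al. (2020) by the factor $n^{2\kappa}$. In this range the leading constant can also be found.

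**Condition 3.** *The distribution of $(T,C)$ and $q$ are fixed, all $h_b$ are positive, and $\omega(b_0)=|(w_bh_b^{-1/2})_{b\ge b_0}|_r\to0$ as $b_0\to\infty$.*

The tail requirement holds if $G\ge c_0S^\gamma$ with $\gamma<1+2/q$. Define
$$
\sigma_q=\sup\Big\{\Big\|S\int_0^\cdot f\,d\Lambda\Big\|_{L_q(F)}:\int f^2G\,dF\le1\Big\}.
$$

**Theorem 4.** *Assume Conditions 2–3. Let all covariates have class probabilities $\pi_1\le\dots\le\pi_K$, $K\ge2$, possibly depending on $n$, and let $\log n\ll\log p\ll n\pi_1$. Suppose that $|\mathcal M|\le n$ and that each inactive covariate is independent of $T$. Then $0<\sigma_q<\infty$. Fix $\xi\in(0,1)$ and put*
$$
\lambda_n=\sigma_q\{2(\pi_1^{-1}+\pi_2^{-1})\log p/n\}^{1/2}.
$$

*(a) If $\min_{j\in\mathcal M}\Psi_j^{(q)}\ge(1+\xi)\lambda_n$ and $\lambda=(1+\xi/2)\lambda_n$, then $P(\widehat{\mathcal M}=\mathcal M)\to1$.*

*(b) For any rules $\mathcal S$ with $|\mathcal S|\le n$, there are distributions as above with $\mathcal M=\{j\}$, $\Psi_j^{(q)}\ge(1-\xi)\lambda_n$ and $P(j\in\mathcal S)\to0$.*

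We turn to covariates with a continuous distribution function. A slicing into $K$ groups puts the ranks in $(i_{k-1},i_k]$ into group $k$, where $i_0=0$, $i_K=n$ and $|i_k-kn/K|\le2$. The fused statistic $\widetilde\Psi_j^{(q)}$ is the sum of $\widehat\Psi_j^{(q)}$ over $N$ slicings. Its target $\Psi_{jo}^{(q)}$ is the corresponding sum of population criteria, with slices cut at population quantiles.

**Theorem 5.** *Assume Condition 2, and let the covariates have continuous distribution functions. Use $N\le n$ slicings with at most $K$ groups each. Suppose that $|\mathcal M|\le n$, $\min_{j\in\mathcal M}\Psi_{jo}^{(q)}\ge2\lambda$ and*
$$
\lambda\ge AN\big[R_q\{K\log(np)/n\}+K(\log n/n)^{1/2}\big]
$$
*for a sufficiently large absolute constant $A$. Then, with probability at least $1-3/n$, the set $\{j:\widetilde\Psi_j^{(q)}>\lambda\}$ contains $\mathcal M$ and no covariate that is independent of $T$.*

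No covariate density is needed. By (2.2), the second term in brackets is at most the first when $K\log n\le\log p\le n/K$.

For comparison, let $N=O(\log n)$, $K=O(n^\kappa)$, $\lambda=cn^{-v}$ and $G\ge c_0S^\gamma$, with $\kappa+v<1/2$. The theorem then allows $\log p=O(n^\alpha)$ for every $0\le\alpha<\alpha^*$. Hong et al. (2020) require $\alpha<1-3\kappa-2v$, less a further term for small densities.

## 4. Hybrid $L_q$-norm Learning and the Choice of $q$

The threshold in Theorem 2 depends on $G$. Permutation, which Fan et al. (2011) used to set screening thresholds, removes this dependence.

Let $\mathcal Q\subset[1,\infty]$ have at most $n$ elements. Let $P_j^{(q)}$ be the proportion of permutations of the $j$th covariate's values for which the statistic is at least its observed value. Define
$$
\widehat{\mathcal M}_h=\Big\{j:\min_{q\in\mathcal Q}P_j^{(q)}\le(n^2p)^{-1}\Big\}.
$$

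**Theorem 6.** *Let all covariates be categorical and assume Condition 1. Suppose that each $j\in\mathcal M$ has some $q\in\mathcal Q$ with $\Psi_j^{(q)}\ge AR_q\{\log(np)/(n\pi)\}$, where $A$ is a sufficiently large absolute constant. Then, with probability at least $1-3/n$, $\widehat{\mathcal M}_h$ contains $\mathcal M$ and no covariate that is independent of $(T,C)$.*

Thus a single rule attains the rate for every $q\in\mathcal Q$ without knowledge of the censoring.

Hong et al. (2020) relate the choice of $q$ to the duration of an effect. To compare values of $q$ at the level of rates, consider the signal-to-rate ratio $Z_q=\Psi_j^{(q)}/R_q(\eta)$. Put
$$
q^*=\infty\ \ (\gamma\le1),\qquad q^*=\frac2{\gamma-1}\ \ (1<\gamma<3),\qquad q^*=1\ \ (\gamma\ge3).
$$

**Theorem 7.** *Let $G\asymp S^\gamma$ and $0<\eta\le1/2$.*

*(a) There is $c>0$, depending only on $\gamma$ and the comparison constants, such that for every covariate with class probabilities at least $\pi$ and every $q$ with $Z_q\ge1$,*
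$$
Z_{q^*}\ge c\pi Z_q/\{\log(1/\eta)\}^{1/2}.
$$

*(b) For each $q\ne q^*$ there is $a>0$ such that, for all small $\eta$, some balanced binary covariate has $Z_q\le\eta^a$ and $Z_{q^*}\ge\eta^{-a}$.*

When $\pi$ is bounded below, $q^*$ therefore loses at most a logarithmic factor, whatever the shape of the effect. Every other choice can lose a polynomial factor.

## 5. Examples

**Example 1.** In the model of Koziol and Green (1976), $G=S^\gamma$ and the censoring proportion is $\gamma/(1+\gamma)$. Equation (2.3) and Theorem 7 give the following summary.

| Criterion | $R_q(\eta)\asymp\sqrt\eta$ when censoring is | $q=q^*$ when censoring is |
|---|---|---|
| Kolmogorov, $q=\infty$ | at most $1/2$ | at most $1/2$ |
| Cramér–von Mises, $q=2$ | at most $2/3$ | $2/3$ |
| $q=1$ | below $3/4$ | at least $3/4$ |

Fubini's theorem and the Cauchy–Schwarz inequality give $\sigma_1^2=\frac14\int S^2G^{-1}dF$. Here this equals $1/\{4(3-\gamma)\}$ for $\gamma<3$.

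**Example 2.** Suppose that follow-up ends at $\tau$, with $0<S(\tau)<1$. An effect beginning after $\tau$ leaves no trace in the data, and accordingly $R_q(\eta)$ does not tend to zero. If $G(\tau)>0$, one may restrict both norms to $(0,\tau]$. Then (3.1) holds with $R_q(\eta)$ replaced by $\sqrt\eta$, with a constant that also depends on $S(\tau)$ and $G(\tau)$; see Section S2.

**Example 3.** Independence of $T$ and $C$ given the whole vector $X$ is not sufficient. Let $X_1$ and $X_2$ be independent Bernoulli variables with means $1/2$ and $2/3$. Let $T$ be exponential with rate 1 if $X_1=X_2$, and rate 2 otherwise. Censor each subject with $X_2=1$ at time zero with probability $1/2$, and censor nobody else.

Among uncensored subjects, $X_2$ is a fair coin independent of $X_1$. The two curves for $X_1$ therefore have the same limit, so $\widehat\Psi_1^{(q)}\to0$ although $\Psi_1^{(q)}>0$.

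A bound on the number of categories is also insufficient by itself. A class of probability $e^{-n}$ can carry the entire signal and never be sampled.

## 6. Conclusion

For categorical covariates under independent censoring, $L_q$-norm learning is minimax rate optimal for every $q$ and every censoring distribution when $p\ge n^2$. The rate shows how the censoring tail limits the dimension and guides the choice of $q$.

We have not found the exact constant when Condition 3 fails, and we do not claim optimality for the fused sum. The absolute constants have not been optimized, and finite-sample performance has not been studied numerically.

## Supplementary Material

### S1. Two lemmas

The symbol $\lesssim$ hides absolute constants, and $O_\epsilon$ hides constants depending only on $\epsilon$. Geometric blocking is a familiar device for product-limit processes and for Hardy inequalities (Giné and Guillou, 1999; Opic and Kufner, 1990). We use three standard facts.

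**(F1)** If $\Gamma_m$ is the uniform empirical distribution function and $0<a\le1$, then
$$
P\Big\{\sup_{u\ge u_0}|\Gamma_m(u)/u-1|>a\Big\}\le2e^{-mu_0a^2/3},
$$
where $u$ ranges over $[u_0,1]$ (Wellner, 1978, Lemma 1). By the quantile transformation, this applies to numbers at risk.

**(F2)** Let $M$ be a counting process minus its continuous compensator $\mathcal A$, and let $\phi$ be bounded and predictable. Then $\exp\{\int\phi\,dM-\int(e^\phi-1-\phi)\,d\mathcal A\}$ is a nonnegative local martingale, hence a supermartingale. The same holds for products over processes without common jumps. See Andersen et al. (1993) for this calculus.

**(F3)** $P\{\sup_{0\le u\le1}|\Gamma_m(u)-u|>a\}\le2e^{-2ma^2}$ (Massart, 1990).

The first lemma controls the errors at all time scales jointly, through one square-summable sequence. This is what gives the sharp rate for $q<2$.

**Lemma 1.** *Let $\hat S_0$ be the Kaplan–Meier estimator from $m$ independent and identically distributed observations under independent censoring, with continuous survival function $S_0$ and $G_0(t)=P(C\ge t)$. Put $H_0=S_0G_0$ and $E_a=\{t\ge0:2^{-a-1}<H_0(t)\le2^{-a}\}$ for $a=0,1,\dots$. Let $x\ge\max(1,\log m)$. With probability at least $1-3e^{-x}$, there are $\zeta_a\ge0$ with $\sum_a\zeta_a^2\le1$ such that, with $\zeta=\sum_a\zeta_aI_{E_a}$,*
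$$
|\hat S_0(t)-S_0(t)|\lesssim\zeta(t)\Big\{\frac{xS_0(t)}{mG_0(t)}\Big\}^{1/2}+\frac{x}{mG_0(t)}\qquad\text{whenever }G_0(t)>0.
$$

*Proof.* Put $\mu_a=m2^{-a-2}$, and let $a^*$ be the largest $a$ with $\mu_a\ge256x$. If there is none, then $m<1024x$ and the claim is trivial. Otherwise $a^*+1\le\log_2m$.

Let $\mathcal Y$ be the number at risk, $\Lambda_0=-\log S_0$, and $M$ the failure count minus $\int\mathcal Y\,d\Lambda_0$. By (F1), with probability at least $1-2e^{-x}$, we have $\mathcal Y\ge\mu_a$ on $E_a$ for all $a\le a^*$. Define
$$
W_a(t)=\int_0^tI\{s\in E_a,\ \mathcal Y(s)\ge\mu_a\}\frac{dM(s)}{\mathcal Y(s)},\qquad
V_a=\mu_a\min\{1,\sup_t|W_a(t)|\}^2.
$$
The integrand is at most $1/\mu_a$, and $\int_{E_a}d\Lambda_0\le\log2$. So the predictable variation of $W_a$ is at most $1/\mu_a$.

For $0<z\le1$, apply (F2) to $\pm\mu_azW_a/2$, using $e^u-1-u\le u^2$ for $|u|\le1$. Conditionally on the history at the left end of $E_a$, the maximal inequality gives
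$$
P(\sup|W_a|\ge z)\le2e^{-\mu_az^2/4}.
$$
Hence the conditional mean of $e^{V_a/8}$ is at most 3. Successive conditioning and Markov's inequality show that, with probability at least $1-e^{-x}$,
$$
\sum_{a\le a^*}V_a\le8x+8(a^*+1)\log3\le21x.
$$
Work on both events. Since $\mu_a>21x$, the truncation in $V_a$ is inactive. Set
$$
\zeta_a=\frac1{16\sqrt x}\sum_{i\le a}2^{-(a-i)/2}V_i^{1/2}\quad(a\le a^*),
$$
and $\zeta_a=0$ otherwise. Young's convolution inequality gives $\sum\zeta_a^2\le1$.

For $t\in E_a$ with $a\le a^*$, the Nelson–Aalen estimator $\hat\Lambda_0$ satisfies
$$
|\hat\Lambda_0(t)-\Lambda_0(t)|\le\sum_{i\le a}(V_i/\mu_i)^{1/2}=16\zeta_a(x/\mu_a)^{1/2}\le1.
$$
Distinct failures have distinct numbers at risk, so
$$
0\le-\log\hat S_0(t)-\hat\Lambda_0(t)\le\sum_{i\ge\mathcal Y(t)}i^{-2}\le2/\mathcal Y(t). \tag{S.1}
$$
Thus $|\hat S_0/S_0-1|\lesssim\zeta_a(x/\mu_a)^{1/2}+1/\mu_a$ on $E_a$. Because $\mu_a\ge mH_0/4$ there, the claim holds on $E=\bigcup_{a\le a^*}E_a$.

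Now let $t\notin E$ and $s=\sup E$. Continuity of $S_0$ and monotonicity of $G_0$ give $S_0(s)G_0(t)\le2^{-a^*-1}\lesssim x/m$. Also $\hat S_0(t)\le\inf_E\hat S_0\lesssim S_0(s)$. Both $S_0(t)$ and $\hat S_0(t)$ are therefore $\lesssim x/\{mG_0(t)\}$. ∎

The second lemma shows that a large late difference between survival curves is already visible earlier. For $\mathbf f=(f_1,\dots,f_K)$, write $\Phi(\mathbf f,\mu)=\max_{k,l}\|f_k-f_l\|_{L_q(\mu)}$. Let $\mu_\tau$ be the restriction of a finite measure $\mu$ to $(0,\tau]$.

**Lemma 2.** *Let the $f_k$ be nonincreasing with values in $[0,1]$. If $s<\tau$, $\min_lf_l(s)\le y$ and $\mu(\tau,\infty)\le\epsilon\mu(s,\tau]$, then*
$$
\Phi(\mathbf f,\mu_\tau)\le\Phi(\mathbf f,\mu)\le(1+\epsilon)\Phi(\mathbf f,\mu_\tau)+y\,\mu(\tau,\infty)^{1/q}.
$$

*Proof.* We may assume that $\mu(\tau,\infty)>0$. Put $a=\{\max_kf_k(\tau)-y\}_+$. One fixed pair differs by at least $a$ throughout $(s,\tau]$, so $a\mu(s,\tau]^{1/q}\le\Phi(\mathbf f,\mu_\tau)$. Every pair satisfies
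$$
|f_k-f_l|\le\big\{|f_k-f_l|I_{(0,\tau]}+aI_{(\tau,\infty)}\big\}+yI_{(\tau,\infty)}.
$$
The term in braces has norm at most $(1+\epsilon)^{1/q}\Phi(\mathbf f,\mu_\tau)$. ∎

### S2. Proofs of Theorems 1 and 2

Drop the index $j$, and put $\eta=x/(n\pi)$ and $R=R_q(\eta)$. It suffices to prove (3.1) with an absolute multiple of $\epsilon$ and failure probability $O(n^2)e^{-x}$. Indeed, we can rescale $\epsilon$, replace $x$ by a constant multiple, and use (2.2). None of the events below depends on $q$.

Choose an integer $b_1=b_1(\epsilon)$ with $2^{b_1}\ge1+4/\epsilon$, and a large $D=D(\epsilon)\ge8$. If $h_{b_1+1}<D\eta$, then $R\ge4^{-b_1-1}D^{-1/2}$. The result is then trivial, because both criteria lie in $[0,1]$.

Otherwise, let $B>b_1$ be the largest index with $h_B\ge D\eta$, and put $\tau=t_B$. Then $n\pi\ge Dx$ and $K\le n$. Moreover,
$$
\max_{b\le B}\theta_b^2\le1/D,\qquad\sum_{b\le B}\theta_b^2\le1,\qquad w_B\le4w_{B+1}\le4\sqrt D\,R. \tag{S.2}
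$$
Let $I_b=(t_b,t_{b+1}]$, so that $F(I_b)=2^{-b-1}$. Suppose that $\mu(I_b)\le2^{-b}$ and $|e|\le2^{-b}\theta_{b+1}z_b$ on $I_b$, for all $b<B$. Then (2.1) gives
$$
\|e\|_{L_q(\mu_\tau)}\le4|z|_2R. \tag{S.3}
$$

We use two properties of the population curves: $S$ is a convex combination of the $S_k$, and $-dS_k\le dF/\pi$. About the sample strata we use only the following.

> **(H)** Stratum $k$ has at least $n\pi/2$ members. Its curve $\hat S_k$ satisfies the conclusion of Lemma 1 for a censoring function at least $G$ and a survival function $\tilde S_k$ with $\sup|\tilde S_k-S_k|\le\rho$.

By Chernoff's bound and Lemma 1, applied conditionally on the labels, (H) holds for all $k$ with $\rho=0$, except with probability $4ne^{-x}$. We keep $\rho$ for use in Section S5.

*Step 1: the estimated weights.* For $b<B$, divide $I_b$ into $\lfloor nh_{b+1}/(Dx)\rfloor\ge1$ intervals of equal $F$-mass, called cells. There are at most $n$ cells in total. A cell $J\subset I_b$ satisfies
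$$
nF(J)G(t_{b+1})\ge Dx,\qquad F(J)/\pi\le D2^{-b}\theta_{b+1}^2. \tag{S.4}
$$
Let $\bar G(t)=P(C\ge t)\ge G(t)$. On $[0,\tau]$ we have $nS\bar G\ge Dx$. By Lemma 1 and (F1), both $\hat S/S$ and $\mathcal Y/(nS\bar G)$ are uniformly $1+O(D^{-1/2})$ there, except with probability $5e^{-x}$.

The mass of $\hat F$ at a failure time $Y_i$ is $\hat S(Y_i-)/\mathcal Y(Y_i)$. Hence
$$
\hat F(J)=\{1+O(D^{-1/2})\}\,\frac1n\sum_{i:\,Y_i\in J}\frac{\delta_i}{\bar G(Y_i)}.
$$
The last average has mean $F(J)$, and each subject contributes a term in $[0,1/G(t_{b+1})]$. By (S.4) and Chernoff's bound, its relative error is at most $(3/D)^{1/2}$, except with probability $2e^{-x}$. For large $D$, except with probability $O(n)e^{-x}$, we obtain
$$
|\hat F(J)/F(J)-1|\le\epsilon\ \text{ for every cell }J,\qquad\hat F(\tau,\infty)\le\hat S(\tau)\le2^{1-B}. \tag{S.5}
$$
In particular, (S.3) applies to both $F$ and $\hat F$.

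*Step 2: changing the weights.* Write $\mathbf S=(S_k)$ and $\hat{\mathbf S}=(\hat S_k)$. On each cell, replace $S_k$ by its value at the right endpoint. By (S.4), the change is at most $D2^{-b}\theta_{b+1}^2$ on $I_b$. By (S.2) and (S.3), its norm is at most $4DR$ under both $F_\tau$ and $\hat F_\tau$.

For functions constant on cells, (S.5) shows that the two norms agree within a factor $1\pm\epsilon$. Therefore
$$
|\Phi(\mathbf S,\hat F_\tau)-\Phi(\mathbf S,F_\tau)|\le\epsilon\Phi(\mathbf S,F_\tau)+O_\epsilon(R). \tag{S.6}
$$

*Step 3: estimating the curves.* On $I_b$ with $b<B$, we have $\eta/G\le\theta_{b+1}^2S$. So (H) gives
$$
|\hat S_k-\tilde S_k|\lesssim\theta_{b+1}\zeta\,(\tilde S_kS)^{1/2}+\theta_{b+1}^2S.
$$
Call $t$ regular if $1/2<\tilde S_k(t)/S(t)<2$. At other points, $(\tilde S_kS)^{1/2}\le\sqrt2\,|\tilde S_k-S|$. There the first term contributes at most $\epsilon|\tilde S_k-S|$, provided $D$ is large.

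On one set $E_a$ of Lemma 1, $\tilde S_k$ varies by a factor less than 2. Thus $S$ varies by a factor less than 8 over the regular points of $E_a$, and these points meet at most four blocks $I_b$. Let $z_b$ be the supremum of $\zeta$ over the regular points of $I_b$, or zero if there are none. Then $|z|_2\le2$, and
$$
|\hat S_k-S_k|\le\epsilon|S_k-S|+2\rho+e_k,\qquad
0\le e_k\lesssim2^{-b}\theta_{b+1}(z_b+\theta_{b+1})\ \text{ on }I_b. \tag{S.7}
$$
By convexity, $\|S_k-S\|_{L_q(\hat F_\tau)}\le\Phi(\mathbf S,\hat F_\tau)$. With (S.3), this yields
$$
|\Phi(\hat{\mathbf S},\hat F_\tau)-\Phi(\mathbf S,\hat F_\tau)|\le2\epsilon\Phi(\mathbf S,\hat F_\tau)+O(R+\rho). \tag{S.8}
$$

*Step 4: the tail.* Take $s=t_{B-b_1}$. By (S.5) and the choice of $b_1$, the mass condition of Lemma 2 holds for $F$ and $\hat F$; here we assume $\epsilon\le1/2$, as we may.

Some $l$ has $S_l(s)\le S(s)=2^{b_1-B}$. For this $l$, (S.7) gives $\hat S_l(s)\lesssim2^{b_1-B}+\rho$. Lemma 2 and (S.2) now imply
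$$
0\le\Psi^{(q)}-\Phi(\mathbf S,F_\tau)\le\epsilon\Phi(\mathbf S,F_\tau)+O_\epsilon(R),
$$
$$
0\le\widehat\Psi^{(q)}-\Phi(\hat{\mathbf S},\hat F_\tau)\le\epsilon\Phi(\hat{\mathbf S},\hat F_\tau)+O_\epsilon(R+\rho).
$$
Combining these with (S.6) and (S.8) gives
$$
|\widehat\Psi^{(q)}-\Psi^{(q)}|\le O(\epsilon)\Psi^{(q)}+O_\epsilon(R+\rho), \tag{S.9}
$$
which proves Theorem 1.

For Theorem 2, take $\epsilon=1/4$ and $A=4A_{1/4}$. On the event (3.1), $\Psi_j^{(q)}\ge2\lambda$ implies $\widehat\Psi_j^{(q)}\ge5\lambda/4$. Likewise, $\Psi_j^{(q)}\le\lambda/2$ implies $\widehat\Psi_j^{(q)}\le7\lambda/8$. Union bounds finish the proof. ∎

For the fixed horizon $\tau$ of Example 2, we may assume that $\eta$ is below a small constant. Lemma 1 gives $\sup_{t\le\tau}|\hat S_k-S_k|=O(\sqrt\eta)$, which replaces Step 3. Steps 1–2 apply to cells with $F$-mass between $Dx/\{nG(\tau)\}$ and twice that value, on which $S_k$ varies by $O(D\eta)$. Step 4 is not needed.

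### S3. Proofs of Theorem 3 and Corollary 1

Let $P_0$ make $T,C,X_1,\dots,X_p$ independent with the given marginals. For a function $\psi$ with $|\psi|\le1$ and $\int\psi\,dF=0$, define $P_j$ by changing only
$$
P_j(X_j=1\mid T,C)=\pi_1\{1+\psi(T)\},\qquad P_j(X_j=2\mid T,C)=\pi_2-\pi_1\psi(T).
$$
The marginals and Condition 2 are preserved. Put $\bar\psi=E\{\psi(T)\mid Y,\delta\}$.

The likelihood ratio of one observation is $1+\bar\psi$ in class 1, $1-\pi_1\bar\psi/\pi_2$ in class 2, and 1 otherwise. Writing $\chi^2$ for its variance under $P_0$, we have
$$
S_{j1}(t)-S_{j2}(t)=\Big(1+\frac{\pi_1}{\pi_2}\Big)\int_t^\infty\psi\,dF,\qquad
\chi^2=\pi_1\Big(1+\frac{\pi_1}{\pi_2}\Big)E\bar\psi^2. \tag{S.10}
$$

Let $\eta=\log(p/d)/(4n\pi)$, and let $z\ge0$ attain the maximum in (2.1). Split each $I_b$ into two halves of equal $F$-mass. Set $\psi=-\theta_bz_b$ on the first half and $\psi=\theta_bz_b$ on the second.

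On $I_b$, $\int_t^\infty\psi\,dF$ is a tent function of $F(t)$ with height $\theta_bz_b2^{-b-2}$. Its $L_q(F)$ norm on that block is at least $w_b\theta_bz_b/16$. Hence $\Psi_j^{(q)}\ge R_q(\eta)/16$, and (2.2) gives the stated signal.

If $Y\in I_b$, then $\bar\psi$ equals either $\psi(Y)$ or $S(Y)^{-1}\int_Y^\infty\psi\,dF$. In both cases $|\bar\psi|\le\theta_bz_b$. Since $P(Y\in I_b)\le h_b$, it follows that $E\bar\psi^2\le\eta$ and $\chi^2\le2\pi\eta$.

Let $\mathcal E_j=\{j\in\mathcal S,\ |\mathcal S|\le d\}$. Because $\sum_jP_0(\mathcal E_j)\le d$, some $j$ has $P_0(\mathcal E_j)\le d/p$. By the Cauchy–Schwarz inequality,
$$
P_j(\mathcal E_j)\le\{(d/p)(1+\chi^2)^n\}^{1/2}\le(d/p)^{1/2}e^{n\pi\eta}=(d/p)^{1/4}.
$$
This proves Theorem 3.

For Corollary 1, take $x=c_1n^{\alpha^*}/a_n$. By (2.3), the threshold condition of Theorem 2 holds for small $c_1$ and large $n$. For the converse, take $d=n$. By (2.3) and monotonicity of $R_q$, the signal in Theorem 3 exceeds $2cn^{-v}$ when $c_2$ is large, while $(n/p)^{1/4}\to0$. ∎

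### S4. Proof of Theorem 4

Write $H=SG$, $L=\log p$ and $\nu=(\pi_1^{-1}+\pi_2^{-1})/n$, so that $\nu L\to0$. Note that $G\,dF=H\,d\Lambda$.

Clearly $\sigma_q>0$. If $z_a^2=\int_{I_a}f^2H\,d\Lambda$ and $t\in I_b$, then
$$
\int_0^t|f|\,d\Lambda\le\sum_{a\le b}z_ah_{a+1}^{-1/2}\le h_{b+1}^{-1/2}\sum_{a\le b}2^{-(b-a)/2}z_a.
$$
Young's and Hölder's inequalities give $\sigma_q\lesssim\omega(0)<\infty$.

*(a)* We have $R_q(\eta)\le\omega(0)\sqrt\eta$. Apply Theorem 1 with $x=2\log n$ and small $\epsilon$. Its additive error is $o(\lambda_n)$, so all active covariates are selected with probability tending to one. It remains to show that each inactive covariate is selected with probability $o(e^{-L})$.

Fix $\epsilon\in(0,1/4)$. Use Section S2 with $x=2L$, $S_k=S$ and $\rho=0$. Its events fail with probability $o(e^{-L})$. Also, $\eta\asymp\nu L$ and $B\to\infty$.

By (S.7), the $L_q(\hat F)$ norm of $\hat S_k-\hat S_l$ over $(t_{b_0},\tau]$ is $\lesssim\sqrt\eta\,\omega(b_0)$. Beyond $\tau$, all curves are $\lesssim2^{-B}$, so the norm there is $\lesssim w_B\lesssim\sqrt{D\eta}\,\omega(b_0)$. Fix $b_0$ so that these two contributions total at most $\epsilon\sqrt{\nu L}$.

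From now on, work on $[0,t_{b_0}]$, where $H\ge h_{b_0}>0$. By (F1), the numbers at risk satisfy $\mathcal Y_k\ge(1-\epsilon)n\pi_kH$ for all $k$, except with probability $o(e^{-L})$. Let $M_k$ be the failure martingale of stratum $k$, and put
$$
W_k=\int_0^\cdot I\{\mathcal Y_k\ge(1-\epsilon)n\pi_kH\}\frac{dM_k}{\mathcal Y_k}.
$$
Fix a pair $k\ne l$ and set $W=W_k-W_l$. On the events above, (S.1) and (S.7) give $\hat S_k-\hat S_l=-SW+O(\eta)$ uniformly.

Let $dV=d\Lambda/H$. The martingale $W$ has jumps of size $O(\nu)$, and $d\langle W\rangle\le\nu\,dV/(1-\epsilon)$. Put $u_n=(1+2\epsilon)\sqrt{2\nu L}$. For a fixed bounded $g$ with $\int g^2dV\le1$, apply (F2) to $(2L/\nu)^{1/2}\int g\,dW$, whose jumps are $o(1)$. For large $n$,
$$
P\Big(\sup_t\int_0^tg\,dW>u_n\Big)\le e^{-(1+2\epsilon)L}. \tag{S.11}
$$

Partition $[0,t_{b_0}]$ into finitely many intervals $J$ with $0<V(J)\le\epsilon^2$. Apply (S.11) to each $\pm I_J/V(J)^{1/2}$. Apply it also to a finite $\epsilon$-net of the $L_2(V)$ unit sphere of step functions on this partition. Over all pairs of strata, the failure probability is $O(n^2)e^{-(1+2\epsilon)L}=o(e^{-L})$.

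Let $g_W$ equal the increment of $W$ over $J$, divided by $V(J)$, on each $J$. Then $\int g\,dW=\int gg_W\,dV$ for step functions $g$. The net and the indicators give, respectively,
$$
\|g_W\|_{L_2(V)}\le\frac{u_n}{1-\epsilon},\qquad\sup_t\Big|W(t)-\int_0^tg_W\,dV\Big|\le2\epsilon u_n.
$$
Put $\varphi=S\int_0^\cdot g_W\,dV$. Taking $f=g_W/H$ in the definition of $\sigma_q$ shows that its $L_q(F)$ norm is at most $\sigma_qu_n/(1-\epsilon)$.

By the Cauchy–Schwarz inequality, the functions $\varphi/u_n$ are equicontinuous in $F(t)$. The cells of Step 1 within $[0,t_{b_0}]$ have $F$-mass tending to zero. So (S.5) bounds the $L_q(\hat F)$ norm of $\varphi$ by $(1+\epsilon)\sigma_qu_n/(1-\epsilon)+o(u_n)$.

Altogether, $\widehat\Psi_j^{(q)}\le\{1+O(\epsilon)\}\lambda_n$ except with probability $o(e^{-L})$, where the implied constant depends only on $\sigma_q$. Taking $\epsilon$ small proves (a).

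*(b)* By monotone convergence, there is a bounded $f\ge0$, supported on some $[0,t_b]$, with $\int f^2H\,d\Lambda=1$ and $\|S\int_0^\cdot f\,d\Lambda\|_{L_q(F)}\ge(1-\xi/2)\sigma_q$. In Section S3, take
$$
\psi=a\Big(f-\int_0^\cdot f\,d\Lambda\Big),\qquad a=\frac{(1-\xi/2)\sqrt{2\nu L}}{1+\pi_1/\pi_2}\to0.
$$
Integration by parts gives $\int_t^\infty\psi\,dF=-aS(t)\int_0^tf\,d\Lambda$. Thus $\int\psi\,dF=0$ and $\bar\psi=a\{\delta f(Y)-\int_0^Yf\,d\Lambda\}$. The martingale isometry gives $E\bar\psi^2=a^2$. By (S.10),
$$
\Psi_j^{(q)}\ge(1-\xi)\lambda_n,\qquad n\chi^2=2(1-\xi/2)^2L.
$$

The likelihood ratio of one observation tends uniformly to 1. Under $P_j$, the sample log-likelihood ratio therefore has mean $\{1+o(1)\}n\chi^2/2$ and variance $O(L)$. By Chebyshev's inequality, it is at most $(1-\xi/2)L$ with probability tending to one.

Choose $j$ with $P_0(j\in\mathcal S)\le n/p$. Then $P_j(j\in\mathcal S)\le np^{-\xi/2}+o(1)\to0$. ∎

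### S5. Proofs of Theorems 5–7

*Proof of Theorem 5.* Consider one slicing into $K'\le K$ groups, and take $\pi=1/K'$. By a monotone transformation, assume that the covariate $U$ is uniform. Put $U_{(0)}=0$ and $U_{(n+1)}=1$.

Condition on the endpoints of $\tilde J_k=(U_{(i_{k-1})},U_{(i_k+1)})$. The members of group $k$, in random order, are then an independent sample from the distribution given $U\in\tilde J_k$. By Condition 2, Lemma 1 applies with $\tilde S_k(t)=P(T>t\mid U\in\tilde J_k)$. Outside the trivial case of Section S2, the group has at least $n/K'-4\ge n/(2K')$ members.

By (F3), except with probability $2n^{-3}$, the endpoints of all the $\tilde J_k$ are within $O\{(\log n/n)^{1/2}\}$ of the population cut points. For any events,
$$
|P(E\mid J)-P(E\mid J')|\le2P(J\triangle J')/P(J).
$$
Hence (H) holds with $\rho\lesssim K(\log n/n)^{1/2}$. If the covariate is independent of $T$, then $\tilde S_k=S$, so $\rho=0$ and (F3) is not needed.

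Apply (S.9) with small $\epsilon$ and $x$ a large multiple of $\log(np)$, and sum over slicings. For large $A$,
$$
|\widetilde\Psi_j^{(q)}-\Psi_{jo}^{(q)}|\le\Psi_{jo}^{(q)}/4+\lambda/4
$$
for every covariate that is active or independent of $T$. The failure probability is at most $1/n+2N|\mathcal M|n^{-3}\le3/n$. ∎

*Proof of Theorem 6.* Permutation $p$-values are valid for covariates independent of $(T,C)$. The probability of selecting any such covariate is therefore at most $p|\mathcal Q|/(n^2p)\le1/n$.

A random permutation of labels can be generated by ordering the subjects at random and cutting the list into consecutive runs of the observed class sizes. The reordered outcomes remain independent and identically distributed. Apply Lemma 1 to all of the at most $n^2$ possible runs. Whenever the class sizes are at least $n\pi/2$, this gives (H) with $\tilde S_k=S_k=S$.

Let $x=3\log(np)$. By Section S2, the permuted statistic is at most $A'R_q\{x/(n\pi)\}$ for all $q$, except with unconditional probability $e^{-x}$. Here $A'$ is absolute. By Markov's inequality, the corresponding conditional probability given the data is at most $(n^2p)^{-1}$, except on an event of probability $n^2pe^{-x}\le(np)^{-1}$.

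For an active covariate and large $A$, Theorem 1 puts the observed statistic strictly above this bound for some $q\in\mathcal Q$, except with probability $e^{-x}$. A union bound over $\mathcal M$ completes the proof. ∎

*Proof of Theorem 7.* Write $\beta=1+1/q$, $\beta_*=1+1/q^*$ and $\ell=\{\log(1/\eta)\}^{1/2}$. Constants may now depend on $\gamma$ and the comparison constants.

*(a)* The case $q=q^*$ is trivial. If $q<q^*$, then $\Psi^{(q^*)}\ge\Psi^{(q)}$. Also $R_{q^*}(\eta)\lesssim\ell\sqrt\eta\le\ell R_q(\eta)$ by (2.2) and (2.3), and the claim follows.

Let $q>q^*$. A difference $\Delta=S_k-S_l$ is a $\pi^{-1}$-Lipschitz function of $F(t)$ that vanishes at 0 and 1. If $m=\|\Delta\|_\infty$, then $|\Delta|\ge m/2$ on a set of $F$-mass at least $m\pi$. Hence $\|\Delta\|_{q^*}\ge\pi m^{\beta_*}/2$. Combining this with $\|\Delta\|_q\le m^{1-q^*/q}\|\Delta\|_{q^*}^{q^*/q}$ gives
$$
\Psi^{(q^*)}\ge(\pi/2)\{\Psi^{(q)}\}^{\beta_*/\beta}.
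$$
The first index with $h_b\le\eta$ gives $R_q(\eta)\gtrsim\eta^{\beta/(1+\gamma)}$, uniformly in $q$. By (2.3), $R_{q^*}(\eta)\lesssim\ell\eta^{\beta_*/(1+\gamma)}$. Since $1\le\beta_*/\beta\le2$ and $Z_q\ge1$, we obtain $Z_{q^*}\gtrsim\pi Z_q/\ell$.

*(b)* In (S.10), take $\pi_1=\pi_2=1/2$. Let $\psi$ equal $-\vartheta$ and $\vartheta$ on two adjacent intervals of $F$-mass $w/2$, and zero elsewhere. Then $\Psi^{(q)}\asymp\vartheta w^\beta$ and $\Psi^{(q^*)}\asymp\vartheta w^{\beta_*}$.

If $q>q^*$, choose $w=1$ and $\vartheta=\{R_q(\eta)R_{q^*}(\eta)\}^{1/2}$. If $q<q^*$, choose $\vartheta=1$ and $w=\eta^{1/(\beta+\beta_*)}$. In both cases (2.3) gives the claim. ∎
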